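# How far can inverse probability weighting be improved for edge interventions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edge interventions change the connections between units, and their effects can be estimated by inverse probability weighting (IPW). We ask how much any other estimator can gain. Suppose that outcomes are bounded and that the intervention multiplies the odds of every edge by a fixed constant other than one. Suppose also that edges are independent, with known probabilities that are bounded away from zero and one inside each exclusion neighborhood. We prove that, for every system of neighborhoods on $n$ units, the worst-case absolute error of IPW is within a power of $\log n$ of the minimax risk. No condition on the sizes or intersections of the neighborhoods is needed. Up to such a factor, the minimax risk equals the mean absolute deviation of the average weight. A power of $\log n$ is unavoidable, since we construct neighborhoods on which an unbiased estimator gains a factor of order $\sqrt{\log n}$. If some connections inside neighborhoods are prohibited, IPW can be inconsistent while another estimator converges at a polynomial rate.

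**Keywords:** design-based framework; interference; minimax lower bound; stochastic intervention; supermodularity

## 1 Introduction

Most methods for causal inference under interference are justified by an upper bound on the error of one estimator (e.g., Aronow and Samii, 2017; Leung, 2022). Chen, Hu and Jiang (2026) extend this approach to treatments that are the edges of a network. The outcome of a unit may depend arbitrarily on the subnetwork induced by its exclusion neighborhood, and the intervention shifts the odds of each edge, in the spirit of Kennedy (2019). They propose Horvitz–Thompson and Hájek IPW estimators and prove consistency under overlap and sparse dependence. In their simulations and application, precision deteriorates as the neighborhoods grow. An upper bound cannot tell whether this is a defect of IPW or a limit of the data.

We answer this question for bounded outcomes and independent edges with known probabilities, the network model used in their main analyses. Let $l$ be the largest neighborhood size, and fix the intervention. If edge probabilities inside neighborhoods are bounded away from zero and one, no estimator improves the worst-case absolute error of IPW by more than a power of $\min\{l,\log n\}$. This holds for each system of neighborhoods, including those with hubs, nested neighborhoods, or weights of exploding variance.

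Two examples mark the limits of this result. In the first, an unbiased estimator beats both IPW estimators by a factor of order $l\asymp\sqrt{\log n}$. In the second, some connections inside neighborhoods are prohibited, and the gain is exponential in $l$. The second example can be read as a problem with unit-level treatments, so the near-optimality of IPW is specific to induced subnetworks.

The closest work concerns unit-level treatments. Karwa and Airoldi (2026) bound the minimax risk of a fixed design through sets of jointly missing potential outcomes. They give sufficient conditions for the Horvitz–Thompson estimator to be rate optimal, and a design under which it is not. Kandiros, Harshaw and Sävje (2026) also optimize over the design, and obtain bounds that need not match on a given network. Loomba and Eckles (2026) derive minimum-variance weights, unit by unit, for moving between Bernoulli policies, with a sufficient condition for consistency. Without interference, the minimax theory of policy evaluation is well developed (Wang, Agarwal and Dudík, 2017; Ma et al., 2022). Our contribution is a lower bound that matches IPW, up to logarithmic factors, with no assumption on the interference structure.

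Section 2 defines the problem. Section 3 gives the lower bounds, Section 4 gives the examples, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 A minimax framework for edge interventions

### 2.1 Setup

There are $n\ge3$ units. For each unordered pair $e$ of units, $A_e$ indicates an edge. For a set $T$ of units, $\mathbf A_T$ collects the indicators of the pairs inside $T$. Unit $i$ has a known exclusion neighborhood $\mathcal N_i\ni i$, and its outcome is $Y_i=Y_i(\mathbf A_{\mathcal N_i})$. The functions $Y_i(\cdot)$ are fixed, take values in $[-1,1]$, and are otherwise arbitrary. Let $l=\max\{2,\max_i|\mathcal N_i|\}$.

**Assumption 1** (Independent edges). Under $\mathbb P$, the $A_e$ are independent Bernoulli variables with known means $p_e$. For some $\kappa\in(0,1/2]$, every pair inside an exclusion neighborhood has $p_e=0$ or $p_e\in[\kappa,1-\kappa]$.

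We call a pair *feasible* if $p_e>0$. Assumption 1 describes a Bernoulli random graph with sample space constraints, whose probabilities may depend on covariates.

**Assumption 2** (Local feasibility). Every pair inside an exclusion neighborhood is feasible.

If connections are prohibited beyond a distance cutoff, Assumption 2 says that each neighborhood has diameter below the cutoff. Pairs that lie in no neighborhood are unrestricted.

### 2.2 Estimators and risk

Fix $\lambda\ne0$, and let $\mathbb Q$ be the product law under which the odds of every edge are multiplied by $\mathrm e^\lambda$. Under Assumption 1, the estimand of Chen, Hu and Jiang (2026) is
$$\theta^\delta=\frac1n\sum_{i=1}^n\theta_i,\qquad \theta_i=\mathbb E_{\mathbb Q}Y_i .$$
The likelihood ratio of one pair is $w_e=\mathrm e^{\lambda A_e}/(1-p_e+p_e\mathrm e^\lambda)$. Write $w_T=\prod_{e\subseteq T}w_e$, $W_i=w_{\mathcal N_i}$ and $\bar W=n^{-1}\sum_iW_i$. The Horvitz–Thompson and Hájek estimators are
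$$\hat\theta_1=\frac1n\sum_{i=1}^nW_iY_i,\qquad \hat\theta_2=\hat\theta_1/\bar W .$$

An estimator is any function of the whole network and the $n$ observed outcomes. It may depend on the neighborhoods and the edge probabilities. Its worst-case risk and the minimax risk are
$$R(\hat\theta)=\sup_{Y_1(\cdot),\dots,Y_n(\cdot)}\mathbb E|\hat\theta-\theta^\delta|,\qquad R^*=\inf_{\hat\theta}R(\hat\theta).$$
Both refer to one given system of neighborhoods. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and $\lambda$ and may change between appearances.

## 3 Lower bounds

### 3.1 Near-optimality of the IPW estimators

The following theorem is our main result.

**Theorem 1.** *Under Assumptions 1 and 2, for every system of exclusion neighborhoods,*
$$\max\{R(\hat\theta_1),R(\hat\theta_2)\}\le C\min\{l,\log n\}^{C}\,R^* .$$

Theorem 1 shows that trimming, calibration and outcome modeling cannot change the polynomial order of the worst-case error. It does not require overlap. Under Assumptions 1 and 2, the largest possible weight is exponential in $l^2$, so the uniform overlap condition of Chen, Hu and Jiang (2026) holds only for bounded $l$.

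The proof bounds the error of IPW by a sum over the subsets of each neighborhood, and bounds $R^*$ from below by the largest term of such a sum. There can be nearly $2^l$ terms. However, the union of two subsets $S$ and $T$ contains $|S\setminus T|\,|T\setminus S|$ pairs that lie in neither. We use these extra pairs to dominate the terms by a family whose sum is at most $l^C$ times its maximum.

The next theorem expresses the minimax risk through $\Delta=\mathbb E|\bar W-1|$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and some neighborhood has at least two units. Then $\Delta\ge c/n$ and*
$$\frac{\Delta}{C\min\{l,\log n\}^{C}}\le R^*\le C\Delta\log(\mathrm e/\Delta).$$

The quantity $\Delta=2\mathbb E(1-\bar W)_+$ does not involve outcomes and can be approximated by simulating networks. It is also twice the total variation distance between $\mathbb P$ and the law obtained by applying the intervention inside one uniformly chosen neighborhood. For $\lambda>0$, distinguishing these laws is a planted dense subgraph problem (cf. Addario-Berry et al., 2010; Arias-Castro and Verzelen, 2014). Up to logarithmic factors, the error of the best estimator therefore equals the advantage of the best test for a planted intervention.

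### 3.2 Explicit rates

Let $\mathcal R_i=\{j:|\mathcal N_i\cap\mathcal N_j|\ge2\}$ be the dependence neighborhood of unit $i$.

**Corollary 1.** *Under Assumptions 1 and 2, the risks $R^*$, $R(\hat\theta_1)$ and $R(\hat\theta_2)$ are all of order $n^{-1}(\sum_i|\mathcal R_i|)^{1/2}$, with constants depending only on $\kappa$, $\lambda$ and $l$.*

For bounded $l$, the condition $\sum_i|\mathcal R_i|=o(n^2)$ in Theorem 2 of Chen, Hu and Jiang (2026) is thus necessary for the existence of a uniformly consistent estimator.

We next let the neighborhoods grow. When $p_e=p$, write $q=\mathbb Q(A_e=1)$ and $\psi(r)=\log\mathbb Ew_e^r$. Let $\mathrm{kl}(x,y)$ be the Kullback–Leibler divergence of Bernoulli$(x)$ from Bernoulli$(y)$.

**Corollary 2.** *Suppose that Assumption 1 holds with $p_e=p\in(0,1)$ inside all neighborhoods, for a fixed $p$. Suppose that $|\mathcal N_i|=l$ for all $i$, $\max_i|\mathcal R_i|=n^{o(1)}$, and $\binom l2/\log n\to\gamma\in(0,\infty)$. Then $R^*$, $R(\hat\theta_1)$ and $R(\hat\theta_2)$ all equal $n^{-\rho+o(1)}$, where*
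$$\rho=\max_{1\le r\le2}\frac{r-1-\gamma\psi(r)}{r}.$$
*The exponent is positive exactly when $\gamma\,\mathrm{kl}(q,p)<1$. If $\gamma\,\mathrm{kl}(q,p)>1$, then $R^*$ is bounded away from zero.*

The condition on $\mathcal R_i$ covers nearest-neighbor rules in the plane without ties, for which $|\mathcal R_i|=O(l^2)$. Consistent estimation then breaks down at $l\approx\{2\log n/\mathrm{kl}(q,p)\}^{1/2}$. A variance calculation, such as Theorem 5.1 of Loomba and Eckles (2026), requires the stronger condition $\gamma\psi(2)<1$. The role of the Kullback–Leibler divergence in importance sampling is due to Chatterjee and Diaconis (2018).

## 4 Examples

The first example shows that the factor in Theorem 1 cannot be removed.

**Theorem 3.** *Fix $p\in(0,1)$ and $\lambda\neq0$, and let edges be independent with $p_e=p$ for all pairs. For every sufficiently large $l$, there are a system of neighborhoods with largest size $l$ and $\log n\asymp l^2$, and an unbiased estimator $\tilde\theta$, such that*
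$$\min\{R(\hat\theta_1),R(\hat\theta_2)\}\ge c\,l\,R(\tilde\theta).$$

The neighborhoods in this example share edges among a set of hubs. The better estimator corrects the weight of each unit using edges outside its exclusion neighborhood, although those edges have no effect on its outcome.

The second example shows that Assumption 2 cannot be dropped.

**Theorem 4.** *(a) Under Assumption 1 alone, $\max\{R(\hat\theta_1),R(\hat\theta_2)\}\le C2^lR^*$.*

*(b) Fix $p\in(0,1)$ and $\lambda\ne0$. There is a sequence of problems satisfying Assumption 1, with $p_e\in\{0,p\}$ and $l\asymp\log n\to\infty$, in which $R^*\le n^{-c}$ but $\liminf R(\hat\theta_j)\ge1/2$ for $j=1,2$.*

The largest possible gain over IPW is therefore polynomial in $l$ under Assumption 2 and exponential in $l$ without it. In part (b), the feasible pairs form stars, so each edge can be regarded as a treatment assigned to a leaf. The analogue of Theorem 1 for unit-level Bernoulli treatments is consequently false.

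## 5 Concluding remarks

Under Assumptions 1 and 2, the IPW estimators for edge interventions can be improved by a power of $\log n$ and by no more. We do not determine the exact power. The worst gain lies between $cl$ and $Cl^C$, and the constants from our proof are too large for numerical use.

The results concern worst-case absolute error, so additional structure on the outcomes may permit larger gains. The lower bounds remain valid when the edge probabilities must be estimated, but the upper bounds use the true probabilities. We do not treat dependent edges.

---

# Supplementary Material

## S1 Proofs

Replacing $A_e$ by $1-A_e$ on feasible pairs changes the sign of $\lambda$, so we assume $\lambda>0$. Taking $Y_i\equiv1$ gives $\Delta\le R(\hat\theta_1)$. Since $\hat\theta_2-\hat\theta_1=\hat\theta_2(1-\bar W)$ and $|\hat\theta_2|\le1$, we have
$$\Delta\le R(\hat\theta_1),\qquad R(\hat\theta_2)\le2R(\hat\theta_1).\tag{S1}$$
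We will use the inequality of Harris (1960): two nondecreasing functions of independent variables have nonnegative covariance.

### S1.1 Proof of Theorem 1

We first give a definition and four lemmas. Fix a set $I$ of units. Let $\mathcal T$ consist of the sets of units that contain a feasible pair and lie inside some $\mathcal N_i$ with $i\in I$. If $\mathcal T$ is empty, the units in $I$ contribute no error, so we assume that it is not. Sums and maxima over sets range over $\mathcal T$, and an empty maximum is zero. We consider only edge configurations of positive probability.

**Definition S1.** A *local family* is a collection $g=(g_T)_{T\in\mathcal T}$ in which $g_T$ is a nonnegative function of $\mathbf A_T$. Its *coverage* is
$$\Phi(g)=\frac1n\sum_{i\in I}\mathbb E_{\mathbb Q}\min\Big\{1,\max_{T\subseteq\mathcal N_i}g_T^{1/2}\Big\}.$$

Local families play a role like that of the fractional covers of Talagrand (2010). The first lemma turns each of them into a lower bound. Its proof combines a missing-outcome argument, as in Karwa and Airoldi (2026), with Le Cam's method for mixtures, used in the design-based setting by Kandiros, Harshaw and Sävje (2026).

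**Lemma S1.** *Under Assumption 1, if $\sum_T\mathbb Eg_T\le1$, then $\Phi(g)\le20R^*/\kappa$.*

*Proof.* Attach a sign $\xi_\tau$ to each pattern $\tau=(T,\mathbf a_T)$. For $i\in I$, let $T_i(\mathbf a)$ maximize $g_T(\mathbf a_T)$ over $T\subseteq\mathcal N_i$, with ties broken in a fixed order. Let $Y_i(\mathbf a)$ be the sign of the pattern that $\mathbf a$ induces on $T_i(\mathbf a)$. This depends only on $\mathbf a_{\mathcal N_i}$. Give outcome zero to units outside $I$ and to units with no such $T$.

Then $\theta^\delta=\sum_\tau\nu_\tau\xi_\tau$, where $\nu_\tau$ is $n^{-1}$ times the expected number of units that select $\tau$ under $\mathbb Q$. Put $s^2=\sum_\tau\nu_\tau^2$. It can only help an estimator to observe $\mathbf A$ and the signs of all patterns that occur in $\mathbf A$, so we grant it these data.

First take the signs independent and uniform. Given the data, the unobserved part of $\theta^\delta$ is symmetric, with variance $U=\sum_{\tau\text{ absent}}\nu_\tau^2\le s^2$. Each pattern is absent with probability at least $\kappa$. Khintchine's inequality gives
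$$R^*\ge\tfrac12\mathbb E\sqrt U\ge\mathbb EU/(2s)\ge\kappa s/2 .$$

Next put $u_\tau=\frac14\min\{1,g_T(\mathbf a_T)^{1/2}\}$, so that $\bar u=\sum_\tau\nu_\tau u_\tau=\Phi(g)/4$. Consider two priors with independent signs, having means $u_\tau$ and $-u_\tau$ respectively. Each observed sign contributes $u_\tau\log\{(1+u_\tau)/(1-u_\tau)\}\le4u_\tau^2$ to the Kullback–Leibler divergence between the two laws of the data. The divergence is thus at most $\frac14\sum_T\mathbb Eg_T\le\frac14$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence every estimator satisfies
$$\mathbb E_+|\hat\theta-\bar u|+\mathbb E_-|\hat\theta+\bar u|\ge\bar u .$$
Since $\mathbb E_\pm|\theta^\delta\mp\bar u|\le s$, we obtain $\bar u\le2R^*+2s\le5R^*/\kappa$. ∎

The second lemma bounds the error of IPW by a similar expression, with a sum in place of the maximum.

**Lemma S2.** *Under Assumption 1, there is a positive local family $h$, nondecreasing in every edge, with $\sum_T\mathbb Eh_T^2=1$ and the following property. Put $Z_i=\sum_{T\subseteq\mathcal N_i}h_T$. For all potential outcomes,*
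$$\mathbb E\Big|\frac1n\sum_{i\in I}(W_iY_i-\theta_i)\Big|\le4\varepsilon,\qquad\text{where}\quad\varepsilon=\frac1n\sum_{i\in I}\mathbb E_{\mathbb Q}\frac{Z_i}{1+Z_i}.$$

*Proof.* Write $\|h\|_2^2=\sum_T\mathbb Eh_T^2$. Call a nonnegative function *regular* if switching on any feasible edge multiplies it by a factor in $[1,\mathrm e^\lambda]$. The local families with regular members and $\|h\|_2\le1$ form a compact convex set in a finite-dimensional space. On this set define
$$V_i=\frac{W_i}{1+Z_i},\qquad \Gamma_T(h)=\frac1n\sum_{i\in I:\,\mathcal N_i\supseteq T}\mathbb E(V_i\mid\mathbf A_T)>0 .$$

Switching on an edge inside $\mathcal N_i$ multiplies $W_i$ by $\mathrm e^\lambda$, and multiplies $1+Z_i$ by a factor in $[1,\mathrm e^\lambda]$. Thus $V_i$ is regular, and by independence so is $\Gamma_T(h)$. By Brouwer's theorem, the continuous map $h\mapsto\Gamma(h)/\|\Gamma(h)\|_2$ has a fixed point $h$. It is positive, has norm one, and satisfies
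$$\|\Gamma(h)\|_2=\sum_T\mathbb E\{h_T\Gamma_T(h)\}=\frac1n\sum_{i\in I}\mathbb E(V_iZ_i)=\varepsilon .$$

Split $W_i=V_iZ_i+V_i$. After centering, $n^{-1}\sum_{i\in I}V_iZ_iY_i$ has mean absolute value at most $2\varepsilon$.

For the other part, $V_iY_i$ and $V_jY_j$ are independent unless $T=\mathcal N_i\cap\mathcal N_j$ belongs to $\mathcal T$. In that case, Harris's inequality and conditional independence give
$$\mathrm{cov}(V_iY_i,V_jY_j)\le\mathbb E(V_iV_j)+\mathbb EV_i\,\mathbb EV_j\le2\,\mathbb E\{\mathbb E(V_i\mid\mathbf A_T)\,\mathbb E(V_j\mid\mathbf A_T)\}.$$
Summing over $i$ and $j$, the variance of $n^{-1}\sum_{i\in I}V_iY_i$ is at most $2\|\Gamma(h)\|_2^2=2\varepsilon^2$. The total error is at most $(2+\sqrt2)\varepsilon$. ∎

The remaining two lemmas compare the sum with the maximum. Write $\|m\|_{\mathbb Q}=\sum_T\mathbb E_{\mathbb Q}m_T$. The third lemma gives every positive local family a nearly log-supermodular majorant. It glues two sets by conditional independence, as in the usual proof that entropy is submodular.

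**Lemma S3.** *Suppose that Assumption 1 holds and $|\mathcal N_i|\le\ell$ for all $i\in I$. Let $\mu$ be a positive local family with $\|\mu\|_{\mathbb Q}\le1$. There is a local family $m\ge\mu$ with $\|m\|_{\mathbb Q}\le2$ such that*
$$m_Sm_T\le144\,\ell^{|S\triangle T|}\,m_{S\cap T}\,m_{S\cup T}\qquad\text{whenever }S\cap T,\ S\cup T\in\mathcal T .$$

*Proof.* For $m\ge\mu$, define the local families
$$\bar m_U=\sum_{T\supseteq U}\ell^{-|T\setminus U|}\,\mathbb E_{\mathbb Q}(m_T\mid\mathbf A_U),\qquad \hat m_V=\sum_{\substack{S\cup T=V\\ S\cap T\in\mathcal T}}\ell^{-|S\triangle T|}\,\frac{m_Sm_T}{\bar m_{S\cap T}} .$$
We have $\|\bar m\|_{\mathbb Q}\le(1+1/\ell)^\ell\|m\|_{\mathbb Q}\le3\|m\|_{\mathbb Q}$. If $S\cap T=U$, then $m_S$ and $m_T$ are conditionally independent given $\mathbf A_U$. Grouping the terms by $U$ therefore gives
$$\|\hat m\|_{\mathbb Q}\le\sum_U\mathbb E_{\mathbb Q}(\bar m_U^2/\bar m_U)=\|\bar m\|_{\mathbb Q}.$$

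It follows that the continuous map $m\mapsto\mu+(\bar m+\hat m)/12$ preserves the compact convex set $\{m\ge\mu:\|m\|_{\mathbb Q}\le2\}$. At a fixed point, $\bar m\le12m$ and $\hat m\le12m$. Hence
$$\ell^{-|S\triangle T|}m_Sm_T\le\bar m_{S\cap T}\,\hat m_{S\cup T}\le144\,m_{S\cap T}\,m_{S\cup T}.\qquad∎$$

The maximizers of a strictly supermodular function form a chain (cf. Topkis, 1978). The fourth lemma is a quantitative version of this fact that tolerates errors.

**Lemma S4.** *Let $a>0$ and $\beta\ge0$. Suppose that a real function $f$ on all subsets of a $k$-element set satisfies, for all $S$ and $T$,*
$$f(S\cup T)+f(S\cap T)\ge f(S)+f(T)+a|S\setminus T|\,|T\setminus S|-\beta|S\triangle T| .$$
*Then, for an absolute constant $C_0$, with the sum and maximum taken over all subsets,*
$$\sum_T\mathrm e^{f(T)/2}\le(k+1)\,\mathrm e^{C_0(1+\beta)/a}\max_T\mathrm e^{f(T)/2}.$$

*Proof.* Put $d=\max f-f\ge0$ and fix a size $t$. Let $X$ be a random $t$-element set with probabilities proportional to $\mathrm e^{-d(X)/2}$. Write $H(X)$ for its entropy and $\bar d=\mathbb Ed(X)$. Then
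$$\log\sum_{|T|=t}\mathrm e^{-d(T)/2}=H(X)-\bar d/2.\tag{S2}$$

Define $\tilde d(T)=d(T)+\frac a2(|T|-t)^2\ge0$. We have the identity
$$(|S\cup T|-t)^2+(|S\cap T|-t)^2-(|S|-t)^2-(|T|-t)^2=2|S\setminus T|\,|T\setminus S| .$$
Combining it with the hypothesis and dropping $\tilde d(S\cap T)\ge0$ gives
$$\tilde d(S\cup T)\le\tilde d(S)+\tilde d(T)+\beta|S\triangle T|.\tag{S3}$$

Let $X_s$ be the union of $2^s$ independent copies of $X$, and put $x_s=\mathbb E|X_s|-t\ge0$. Two independent copies of $X_{s-1}$ have a symmetric difference of expected size $2(x_s-x_{s-1})\le2x_s$. By (S3),
$$\mathbb E\tilde d(X_s)\le2\,\mathbb E\tilde d(X_{s-1})+2\beta x_s .$$
Also $\mathbb E\tilde d(X_0)=\bar d$, and $\mathbb E\tilde d(X_s)\ge ax_s^2/2$ by Jensen's inequality. Let $B=\sup_s2^{-s/2}x_s$, which is finite. Iterating the recursion yields
$$\frac a2\,2^{-s}x_s^2\le\bar d+2\beta\sum_{r\ge1}2^{-r}x_r\le\bar d+5\beta B .$$
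Taking the supremum over $s$, we obtain $B\le B_0:=10\beta/a+(2\bar d/a)^{1/2}$.

Let $\pi_v$ be the probability that $v\in X$. Then $x_s=\sum_v\{1-(1-\pi_v)^{2^s}-\pi_v\}$, and every term is nonnegative. If $2^{-s}<\pi_v\le2^{1-s}$ with $s\ge2$, the term for $v$ exceeds $1-\mathrm e^{-1}-1/2>1/8$. There are thus at most $8B_02^{s/2}$ such elements, and the indicator of each has entropy at most $s2^{1-s}$. The indicators with $\pi_v\le1/2$ therefore have total entropy at most
$$16B_0\sum_{s\ge2}s2^{-s/2}\le125B_0 .$$

The hypothesis is unchanged when all sets are complemented, so the same bound holds for the indicators with $\pi_v>1/2$. By subadditivity, $H(X)\le250B_0$. Maximizing over $\bar d$, the right side of (S2) is at most $(2500\beta+250^2)/a$. Summing over $t$ completes the proof. ∎

We now prove Theorem 1. By strict concavity of the square root and compactness, there is $a>0$, depending only on $\kappa$ and $\lambda$, such that every pair inside a neighborhood satisfies
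$$\mathbb E_{\mathbb Q}w_e^{-1/2}=\mathbb Ew_e^{1/2}\le\mathrm e^{-a/2}.\tag{S4}$$

*Step 1: large neighborhoods.* By (S4) and Markov's inequality,
$$\mathbb Q(W_i<n)\le n^{1/2}\exp\Big\{-\frac a2\binom{|\mathcal N_i|}2\Big\}.$$
Choose $l_0=C\sqrt{\log n}\ge2$ so that this is at most $1/2$ whenever $|\mathcal N_i|>l_0$, and let $n_0$ be the number of such units. Apply Lemma S1 to these units, with $g_T=n^{-1}\sum_{i:\mathcal N_i=T}W_i$. It gives $n_0/(2n)\le20R^*/\kappa$. These units contribute at most $2n_0/n\le CR^*$ to $R(\hat\theta_1)$.

Let $I$ consist of the remaining units, and put $\ell=\min\{l,l_0\}\ge2$. By Assumption 2, $\mathcal T$ contains every subset of size at least two of their neighborhoods.

*Step 2: an increasing event.* For disjoint nonempty $B,B'\subseteq\mathcal N_i$, let $w(B,B')$ be the product of $w_e$ over the pairs joining $B$ to $B'$. Let $\mathcal G_i$ be the event that, for all such $B$ and $B'$,
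$$\log w(B,B')\ge a|B||B'|-4(|B|+|B'|)\log\ell .$$
By (S4) and Markov's inequality, each inequality fails with $\mathbb Q$-probability at most $\ell^{-2(|B|+|B'|)}$. Hence
$$\mathbb Q(\mathcal G_i^c)\le\{(1+\ell^{-2})^\ell-1\}^2\le(\mathrm e^{1/2}-1)^2<1/2 .$$
The event $\mathcal G_i$ is increasing because $\lambda>0$.

*Step 3: from the sum to the maximum.* Take $h$ from Lemma S2 and put $\mu_T=h_T^2/w_T$, so that $\|\mu\|_{\mathbb Q}=1$. Take $m$ from Lemma S3 and put $g_T=m_Tw_T/2$. Then $\sum_T\mathbb Eg_T\le1$ and $h_T^2\le2g_T$.

Fix $i\in I$, a network in $\mathcal G_i$, and a pair $e_0\subseteq\mathcal N_i$. Consider $f(T)=\log g_T$ on the sets $e_0\subseteq T\subseteq\mathcal N_i$, which we identify with the subsets of $\mathcal N_i\setminus e_0$. If neither of $S$ and $T$ contains the other, then
$$w_{S\cup T}\,w_{S\cap T}=w_S\,w_T\,w(S\setminus T,T\setminus S),$$
and $\log144\le4|S\triangle T|\log\ell$. Lemma S3 and the definition of $\mathcal G_i$ then give the hypothesis of Lemma S4 with $\beta=9\log\ell$. For nested sets, that hypothesis holds trivially. Applying Lemma S4 and summing over the at most $\ell^2$ choices of $e_0$, we obtain
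$$Z_i\le\ell^{C}\max_{T\subseteq\mathcal N_i}g_T^{1/2}\qquad\text{on }\mathcal G_i .$$

*Step 4: conclusion.* Both $Z_i/(1+Z_i)$ and the indicator of $\mathcal G_i$ are nondecreasing. By Harris's inequality,
$$\mathbb E_{\mathbb Q}\frac{Z_i}{1+Z_i}\le2\,\mathbb E_{\mathbb Q}\Big(\frac{Z_i}{1+Z_i}\mathbf 1_{\mathcal G_i}\Big)\le2\ell^{C}\,\mathbb E_{\mathbb Q}\min\Big\{1,\max_{T\subseteq\mathcal N_i}g_T^{1/2}\Big\}.$$
Thus $\varepsilon\le2\ell^C\Phi(g)\le40\ell^CR^*/\kappa$ by Lemma S1. Lemma S2, Step 1 and (S1) complete the proof. ∎

### S1.2 Proof of Theorem 2

The lower bound on $R^*$ follows from Theorem 1 and (S1). Let $d_e$ be the number of units whose neighborhood contains $e$. Since $\mathbb E(\bar W\mid A_e)-1=d_e(w_e-1)/n$ and some $d_e\ge1$, we have $\Delta\ge c/n$.

For the upper bound, reveal the feasible pairs inside neighborhoods one at a time, and consider the Doob martingales of $\hat\theta_1$ and $\bar W$. Just before $e$ is revealed, let $W_i'$ be the product of the revealed factors of $W_i$, and put
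$$s_e=\frac{\sum_{i:\mathcal N_i\supseteq e}W_i'}{n(1-p_e+p_e\mathrm e^\lambda)} .$$
The next increment for $\bar W$ is $(A_e-p_e)(\mathrm e^\lambda-1)s_e$.

At any stage, the conditional mean of $W_iY_i$ is the product of the revealed factors of $W_i$ and the conditional $\mathbb Q$-mean of $Y_i$, which lies in $[-1,1]$. The next increment for $\hat\theta_1$ is therefore $(A_e-p_e)D_e$, where $D_e$ is predictable and $|D_e|\le(\mathrm e^\lambda+1)s_e$. Hence $\hat\theta_1-\theta^\delta$ is a martingale transform of $\bar W-1$, with multipliers bounded by $\coth(\lambda/2)$.

Burkholder (1966) shows that if $M'$ is a transform of a martingale $M$ by predictable multipliers in $[-1,1]$, then $t\,\mathbb P(|M'_k|>t)\le C_1\mathbb E|M_k|$ for an absolute constant $C_1$. It follows that $\mathbb P(|\hat\theta_1-\theta^\delta|>t)\le C\Delta/t$. Clipping $\hat\theta_1$ to $[-1,1]$ gives
$$R^*\le\int_0^2\min\{1,C\Delta/t\}\,dt\le C\Delta\log(\mathrm e/\Delta).\qquad∎$$

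### S1.3 Proofs of Corollaries 1 and 2

*Corollary 1.* The weights are at most $\mathrm e^{\lambda l^2}$, so $\mathrm{var}(\hat\theta_1)\le\mathrm e^{2\lambda l^2}n^{-2}\sum_i|\mathcal R_i|$. With (S1), this gives the upper bounds.

For the lower bound, apply Lemma S1 to all units, with $g_e=d_e^2/\sum_{e'}d_{e'}^2$ on pairs and $g_T=0$ on larger sets. A maximum is at least an average, so $\Phi(g)\ge(nl^2)^{-1}(\sum_ed_e^2)^{1/2}$. Finally,
$$\sum_ed_e^2=\sum_{i,j}\binom{|\mathcal N_i\cap\mathcal N_j|}2\ge\sum_i|\mathcal R_i|.\qquad∎$$

*Corollary 2.* Put $M=\binom l2$ and $D=\max_i|\mathcal R_i|$. Greedy coloring splits the units into $D$ classes, within each of which the variables $W_iY_i$ are independent. For independent centered variables and $1\le r\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum_iX_i|^r\le2\sum_i\mathbb E|X_i|^r$. Hence $R(\hat\theta_1)\le4Dn^{1/r-1}\mathrm e^{M\psi(r)/r}$. Optimizing over $r$ and using (S1) gives the upper bounds.

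For the lower bound, fix $x\in[0,1]$. Let $B_i$ be the event that $\mathcal N_i$ contains exactly $\lfloor xM\rfloor$ edges. Lemma S1 with $g_T=n^{-1}\sum_{i:\mathcal N_i=T}\mathbf 1_{B_i}/\mathbb P(B_i)$ gives
$$R^*\ge c\,\mathbb Q(B_1)\min[1,\{n\mathbb P(B_1)\}^{-1/2}] .$$
By Stirling's formula, the right side is $n^{-\rho_x+o(1)}$, where
$$\rho_x=\max_{0\le s\le1/2}\big[s+\gamma\{\mathrm{kl}(x,q)-s\,\mathrm{kl}(x,p)\}\big].$$
The bracket is convex in $x$ and linear in $s$, so minimization over $x$ and maximization over $s$ commute. With $r=1/(1-s)$, the minimum over $x$ of the term in braces is $-\psi(r)/r$. Therefore $\min_x\rho_x=\rho$.

The function $\psi$ is convex, with $\psi(1)=0$ and $\psi'(1)=\mathrm{kl}(q,p)$, which gives the criterion for $\rho>0$. If $\gamma\,\mathrm{kl}(q,p)>1$, the law of large numbers gives $\mathbb Q(W_i\ge n)\to1$. Lemma S1 with $g_T=n^{-1}\sum_{i:\mathcal N_i=T}W_i$ then yields $\liminf R^*\ge\kappa/20$. ∎

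### S1.4 Proof of Theorem 3

*Construction.* Let $k=l-1$ and let $b>k$ be a prime, chosen below. The population consists of two disjoint copies of the following system.

There are $k$ blocks of hubs, the $j$th being $\{j\}\times\mathbb F_b$. Each hub has a singleton neighborhood. There is one ordinary unit $i$ for each polynomial $P_i$ of degree at most three over $\mathbb F_b$. Its neighborhood is $\{i\}\cup H_i$, where $H_i=\{(j,P_i(j)):1\le j\le k\}$. Thus $n=2(b^4+kb)$.

We analyze one copy, and write $\mathrm{av}$ for the average over its ordinary units. For a uniformly chosen ordinary unit, the hubs selected from any four blocks are independent and uniform.

Let $\phi_u(i)=1$ if the hub $u$ lies in $H_i$, and $\phi_u(i)=-1/(b-1)$ otherwise. Then $\mathrm{av}\,\phi_u=0$ and $\mathrm{av}|\phi_u|=2/b$. For each $i$, the sum of $|\phi_u(i)|$ over a block is $2$. Let $\mathcal E$ be the set of pairs of hubs from different blocks, and put $\phi_{\{u,v\}}=\phi_u\phi_v$. With $z_e=w_e-1$, define
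$$S_i=\sum_{e\in\mathcal E,\ e\not\subseteq H_i}\phi_e(i)z_e .$$
The estimator $\tilde\theta$ is $\hat\theta_1$ with $W_i$ replaced by $W_i(1+S_i)$ for ordinary units. It is unbiased, because $S_i$ has mean zero and is independent of $W_iY_i$. Hubs contribute no error.

*Expansion.* Let $K$ denote quantities that are at most $\exp(Ck^2)$ and do not depend on $b$. Put $\sigma^2=\mathbb Ez_e^2>0$. The products $z_D=\prod_{e\in D}z_e$ over sets $D$ of pairs are orthogonal.

Expand $W_iY_i=\sum_Df_{iD}z_D$ over sets of pairs inside $\mathcal N_i$. Then $|f_{iD}|\le K$ and $f_{i\emptyset}=\theta_i$. Since $\mathbb E_{\mathbb Q}z_e=\sigma^2$, the coefficient of a single pair is $\theta_i+\beta_{ie}$, where $\beta_{ie}=\mathrm{cov}_{\mathbb Q}(Y_i,z_e)/\sigma^2$. Bessel's inequality under $\mathbb Q$ gives $\sum_e\beta_{ie}^2\le C$. Now write
$$\mathrm{av}\{W_i(1+S_i)Y_i\}=\mathrm{av}\,\theta_i+\sum_{e\in\mathcal E}c_ez_e+\sum_Dc_Dz_D ,$$
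where each $D$ in the last sum touches an ordinary unit or at least three hubs.

*The remainder.* If $D$ touches an ordinary unit, only that unit contributes to $c_D$, so $|c_D|\le Kb^{-4}$. Otherwise, unit $i$ contributes only if at most one pair of $D$ lies outside $H_i$. Its coefficient is then at most $K\prod_u|\phi_u(i)|$ in absolute value, with the product over the hubs touched by $D$.

We have $|\phi_u(i)|\le\min\{1,\mathbf 1(u\in H_i)+2/b\}$, and any $r\le3$ distinct hubs lie in at most a fraction $b^{-r}$ of the sets $H_i$. Keeping three factors gives $|c_D|\le Kb^{-3}$. Also $\sum_{e\in\mathcal E}|\phi_e(i)|\le2k^2$, so $\sum_D|c_D|\le K$. By orthogonality,
$$\mathbb E\Big(\sum_Dc_Dz_D\Big)^2\le K\max_D|c_D|\sum_D|c_D|\le Kb^{-3}.\tag{S5}$$
The same argument gives (S5) when $S_i$ is omitted. Choose $b$ between $\exp(C_2k^2)$ and $2\exp(C_2k^2)$, with $C_2$ large enough that the right side of (S5) is at most $b^{-2}$. Then $\log n\asymp l^2$.

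*The linear terms.* We have
$$c_e=\mathrm{av}\{\theta_i\phi_e(i)\}+\mathrm{av}\{\beta_{ie}\mathbf 1(e\subseteq H_i)\}.$$
By the Cauchy–Schwarz inequality, the squares of the second terms sum to at most $b^{-2}\,\mathrm{av}\sum_e\beta_{ie}^2\le Cb^{-2}$.

For the first terms, four-wise independence gives $\mathrm{av}(\phi_e\phi_{e'})=0$ unless $e$ and $e'$ join the same two blocks. The absolute row sums of this Gram matrix are at most $(2\,\mathrm{av}|\phi_u|)^2=16b^{-2}$, and so is its operator norm. Since $|\theta_i|\le1$, the squares of the first terms sum to at most $16b^{-2}$. Together with (S5), this proves $R(\tilde\theta)\le C/b$.

*The IPW estimators.* Let the outcome be $1$ for ordinary units of the first copy, $-1$ for those of the second, and $0$ for hubs. Then $\theta^\delta=0$. By (S5) with $S_i$ omitted,
$$\hat\theta_1=\frac{b^4}{n}\Big(b^{-2}\sum_e\pm z_e+\Xi\Big),\qquad\mathbb E\,\Xi^2\le Cb^{-2},$$
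where the sum has $k(k-1)b^2$ independent terms.

Comparing the second and fourth moments of this sum shows that its mean absolute value is at least $ckb$. For large $k$, it follows that $\mathbb E|\hat\theta_1|\ge ck/b$ and $\mathbb E\hat\theta_1^2\le Ck^2/b^2$. The same expansion gives $\mathbb E(\bar W-1)^2\le Ck^2/b^2$. Therefore
$$2\,\mathbb E|\hat\theta_2|\ge\mathbb E|\hat\theta_1|-\{\mathbb E\hat\theta_1^2\;\mathbb P(\bar W>2)\}^{1/2}\ge ck/b-Ck^2/b^2 .$$
Both IPW risks are thus at least $ck/b\ge c\,l\,R(\tilde\theta)$. ∎

### S1.5 Proof of Theorem 4

(a) Apply Lemma S2 to all units, and Lemma S1 with $g_T=h_T^2$. Since $Z_i\le2^l\max_{T\subseteq\mathcal N_i}h_T$, we have $\varepsilon\le2^l\Phi(g)\le20\cdot2^lR^*/\kappa$. The claim follows from (S1).

(b) Fix an integer $b\ge2$ with $p^b<q<1-(1-p)^b$. A cluster consists of a center, $k$ blocks of $b$ leaves, and $b^k$ ordinary units, one for each choice of a leaf from every block. The neighborhood of an ordinary unit consists of itself, the center and its $k$ leaves. Only center–leaf pairs within a cluster are feasible, each with probability $p$.

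Let $\zeta$ be the expected square root of the average of $b$ independent copies of $w_e$. By Jensen's inequality, $\zeta<1$. For large $k$, take $J=\lceil\zeta^{-k}\rceil$ clusters, and add isolated units until exactly half of the population is ordinary. All units that are not ordinary have singleton neighborhoods. Then $l=k+2$ and $n=2Jb^k$, so $l\asymp\log n$ and $J\ge n^{c}$.

The average weight of the ordinary units in a cluster is a product of $k$ independent block averages, so its square root has mean $\zeta^k$. Let $V$ be $n^{-1}$ times the total weight of all ordinary units. Subadditivity of the square root gives $\mathbb E\sqrt V\le\sqrt J\,\zeta^k\to0$.

Let the outcome be one for ordinary units and zero for the others. Then $\theta^\delta=1/2$, whereas $\hat\theta_1=V$ and $\hat\theta_2=V/(V+1/2)$ both tend to zero in probability. This proves the claim about the IPW estimators.

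To construct a better estimator, select one leaf from each block, independently given the network. If the block has both connected and unconnected leaves, select a uniform connected leaf with probability $\alpha$, and a uniform unconnected leaf otherwise. In the remaining case, select a uniform leaf. Here $\alpha\in(0,1)$ solves
$$p^b+\alpha\{1-p^b-(1-p)^b\}=q .$$
The selected leaf is connected to the center with probability $q$. By symmetry, its identity is uniform and independent of that event.

The selected leaves therefore determine a uniform ordinary unit whose local treatment, given its identity, has its law under $\mathbb Q$. The conditional mean of that unit's outcome given the network is a function of the data. It is bounded by one and unbiased for the average of $\theta_i$ over the ordinary units of the cluster. These estimators are independent across clusters, and $\theta_i$ is observed exactly for all other units. Averaging gives $R^*\le J^{-1/2}\le n^{-c}$. ∎
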